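# l∞-Approximation by Tree Metrics within a Factor Less Than 2

Claude

*Autonomous unpublished manuscript*

Given a dissimilarity $d$ on $n$ points, we look for a tree metric nearest to $d$ in the $l_\infty$-norm. This problem is NP-hard, and the subdominant method of Chepoi and Fichet (2000), like the algorithm of Agarwala *et al.* (1999), approximates it within a factor 3. We show that for every integer $1\le k\le n$ the factor $2-1/(5k)$ can be attained deterministically in time $n^{O((\log n)^{1/k})}$. In particular, for every fixed $\kappa>0$ and all sufficiently large $n$, the factor $2-\kappa/\log\log n$ is attained in polynomial time. The triangle inequality is not required of $d$, and the same bounds hold for the $l_\infty$-consensus of several dissimilarities. The proof constructs a short list of vectors, one of which is close to the vector of distances from some node of an optimal tree. A tree is then obtained from this vector by iterating subdominants.

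## 1. INTRODUCTION

Let $X$ be a set of $n$ objects and let $d$ be a *dissimilarity* on $X$, that is, a symmetric nonnegative function on $X^2$ vanishing on the diagonal. A *tree metric* is a dissimilarity given by the path lengths in a tree with nonnegative edge lengths, among whose nodes the objects are placed (Buneman, 1974). The $l_\infty$-fitting problem asks for a tree metric $t$ minimizing
$$\|d-t\|=\max_{x,y\in X}|d(x,y)-t(x,y)|.$$
We denote the minimum by $\varepsilon^*(d)$. An algorithm has *factor* $\rho$ if it always returns a tree metric with error at most $\rho\,\varepsilon^*(d)$.

For ultrametrics the corresponding problem is solved exactly in time $O(n^2)$ (Farach, Kannan, and Warnow, 1995). For tree metrics, Agarwala, Bafna, Farach, Paterson, and Thorup (1999) obtained the factor 3 and proved that a factor less than $9/8$ is NP-hard to achieve. Chepoi and Fichet (2000) derived the ultrametric algorithm and the factor 3 from one principle: in a join-closed set invariant under translations along the diagonal, a translate of the subdominant is a best approximation. Later work has dealt with other norms (Cohen-Addad, Das, Kipouridis, Parotsidis, and Thorup, 2021) and with data streams (Carmel, Das, Kipouridis, and Pipis, 2025). For fitting by points of a line, the factor 2 is due to Håstad, Ivansson, and Lagergren (2003). For trees, we know of no published factor below 3.

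In this paper we go below 2. For every dissimilarity and every integer $1\le k\le n$ we obtain the factor $2-1/(5k)$ in time $n^{O((\log n)^{1/k})}$. With $k$ of order $\log\log n$, this is a polynomial algorithm with factor $2-\Omega(1/\log\log n)$. With $k$ fixed, the factor is a constant less than 2 but the time bound is superpolynomial; for example, we get $19/10$ in time $n^{O(\sqrt{\log n})}$. We do not obtain a constant factor less than 2 in polynomial time.

The subdominant method fixes the distances from all objects to a root. We show that, in place of the exact distances, it is enough to know intervals of length $S$ containing them; the additional error is then $S/2$. A row of $d$ supplies intervals of length $2\varepsilon^*(d)$, which leads only to the factor 2. Our main task is to shorten all these intervals simultaneously while trying few alternatives.

The combinatorial tool for this is a small family of separating sets. It is of the kind introduced by Yannakakis (1991) for cliques and stable sets; see also Bousquet, Lagoutte, and Thomassé (2014). Its size is controlled by a known dichotomy: either two consecutive tails of a distribution are polynomially related, or the tails decrease doubly exponentially. We borrow this idea from the region growing of Seymour (1995) and the $l_\infty$-separators of Indyk (2001). Related bounds on $l_\infty$-covering numbers are given by Rudelson and Vershynin (2006) and by Aiyer, Mansour, Moran, Shao, and Waknine (2026). The additional difficulty here is that half of our inequalities hold only across a partition of $X$ which is not known.

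Section 2 constructs the separating sets, without reference to trees. Section 3 applies them to the distances from a root. Section 4 proves the main theorem.

## 2. GENERAL RESULTS

Throughout, $n\ge2$, logarithms are to the base 2, and $\prec$ is the pointwise order. Fix integers $1\le k\le n$ and $\gamma\ge1$. We regard $\gamma$ as a constant; it will be 60 in Section 4. Put
$$w=4k\gamma+2,\qquad s=w-\gamma,\qquad m=s-k\gamma,\qquad C=\lceil(\log n)^{1/k}\rceil .$$
The number $m$ is chosen so that
$$m+k\gamma=s,\qquad m-(k-1)\gamma=w/2+1. \tag{1}$$

Let $L$ be a symmetric integer matrix indexed by $X$. Consider a vector $h\in\mathbb R^X$ and a partition of $X$ into two *sides* $A$ and $B$. We call $(h,A,B)$ *admissible* for $L$ if
$$h(x)+h(y)\ge L(x,y)\quad\text{for all }x,y\in X\text{ (including }x=y), \tag{2}$$
$$h(x)+h(y)\le L(x,y)+w\quad\text{for all }x\in A,\ y\in B. \tag{3}$$
A point $x$ is *low* if $h(x)<1$, and *high* if $h(x)>s$. We wish to separate the low points from the high points of at least one side, knowing only $L$.

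**LEMMA 1.** *For any $a_0,\dots,a_k\in[0,\frac12]$ there is $j\in\{0,\dots,k-1\}$ such that $a_j^C\le\max\{a_{j+1},1/n\}$.*

*Proof.* If no $j\le k-2$ has this property, then $a_{j+1}<a_j^C$ for all such $j$. Hence $a_{k-1}^C\le 2^{-C^k}\le1/n$, and $j=k-1$ will do. ∎

**PROPOSITION 1.** *From $L$ one can construct, in time $n^{O(C)}$, a family $\mathscr W$ of $O(n^{2C+8})$ subsets of $X$ with the following property. For every admissible $(h,A,B)$, some $W\in\mathscr W$ contains all low points and contains either no high point of $A$ or no high point of $B$.*

*Proof.* For $z\in X$ and an integer $\theta$, let $N(z,\theta)=\{y\in X: L(z,y)\le\theta\}$. Call two distinct points $x,y$ *linked* if $L(x,y)\le1$. Every admissible triple has the following properties.

(a) If $h(z)\le\theta$, then all low points lie in $N(z,\theta)$. Indeed, (2) gives $L(z,y)<\theta+1$ for a low $y$, and $L$ is integral.

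(b) If $h(z)>\theta$, then $N(z,\theta-\gamma)$ contains no high point of the side opposite to $z$. Indeed, for such a point $y$, (3) gives $L(z,y)>\theta+s-w=\theta-\gamma$.

(c) Any two low points are linked, by (2).

(d) Two linked points at which $h$ exceeds $w/2+1$ are on the same side, by (3).

We build a search tree whose vertices are *states* $(P,Q,I,J)$, consisting of four subsets of $X$. An admissible triple *agrees* with a state if

- every low point belongs to both $P\cup I$ and $Q\cup J$, and
- $I$ contains no high point of $A$, and $J$ contains no high point of $B$.

The initial state is $(X,X,\emptyset,\emptyset)$, with which every admissible triple agrees. A state with $P=\emptyset$ or $Q=\emptyset$ is *terminal*. It contributes to $\mathscr W$ the set $I$ if $P=\emptyset$, and the set $J$ otherwise. This set has the required property for every triple agreeing with the state.

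Children are formed by the following operations. To *discard* a set $Y$ is to delete it from $P$ and $Q$; this preserves agreement if $Y$ contains no low point. To *accept $Y$ for $A$* is to transfer $P\cap Y$ from $P$ to $I$; this preserves agreement if $Y$ contains no high point of $A$. Accepting $Y$ for $B$ is defined in the same way with $Q$ and $J$.

Fix a nonterminal state. Put $V=P\cup Q$, and for $Y\subseteq X$ let
$$p(Y)=\frac{|Y\cap P|}{|P|},\qquad q(Y)=\frac{|Y\cap Q|}{|Q|},\qquad \mu(Y)=\max\{p(Y),q(Y)\}.$$
The *ratio* of a child $(P',Q',I',J')$ is $\rho=|P'||Q'|/(|P||Q|)$. Let $c=C+3$. We define at most $2n+1$ children so that every triple agreeing with the state agrees with some child, every ratio is less than 1, and
$$\sum_{\text{children}}\rho^{\,c}\le1. \tag{4}$$

*Case 1: the graph of linked pairs on $V$ is disconnected.* For each component $K$, form a child by discarding $V\setminus K$. By (c), all low points of $V$ lie in one component, so agreement passes to some child. The ratios $p(K)q(K)$ are less than 1 and have sum at most 1. This gives (4).

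*Case 2: the graph is connected, and $\mu(X\setminus N(z,m))\le\frac12$ for some $z\in V$.* For $0\le j\le k$ put
$$Y_j=X\setminus N(z,m+j\gamma),\qquad a_j=\mu(Y_j)\le\tfrac12 .$$
Choose $j$ by Lemma 1, and let $b=\max\{a_{j+1},1/n\}$ and $\theta=m+(j+1)\gamma$. By (1), $\theta\le s$. There are three children.

The first serves the triples with $h(z)\le\theta$. Discard $Y_{j+1}$, which is justified by (a). Then accept $\{z\}$ for both sides, which is justified because $z$ is not high. Since $z\in V$, the ratio is at most $1-\mu(Y_{j+1}\cup\{z\})\le1-b$.

The second serves the triples with $h(z)>\theta$ and $z\in B$. Accept $N(z,\theta-\gamma)=X\setminus Y_j$ for $A$, which is justified by (b). The ratio is $p(Y_j)\le a_j$. The third child is symmetric and serves the triples with $h(z)>\theta$ and $z\in A$.

As $a_j^c\le a_j^C/8\le b/8$, the sum in (4) is at most $1-b+b/4\le 1$.

*Case 3: the graph is connected, and $\mu(X\setminus N(z,m))>\frac12$ for every $z\in V$.* Then
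$$p(N(z,m))\,q(N(z,m))<\tfrac12\qquad\text{for all }z\in V. \tag{5}$$
Order $V$ as $z_1,\dots,z_r$ so that each $z_i$ with $i\ge2$ is linked to an earlier point. Starting from $D_1=\emptyset$, we define thresholds $\theta_i$ and sets $D_i$ inductively. At step $i$, apply Lemma 1 to the numbers
$$a_j=\min\{\tfrac12,\ \mu(N(z_i,m-j\gamma)\setminus D_i)\},\qquad 0\le j\le k.$$
With the index $j$ so obtained, set
$$\theta_i=m-j\gamma,\qquad \alpha_i=a_j,\qquad D_{i+1}=D_i\cup N(z_i,\theta_i-\gamma).$$
By (1), $w/2+1\le\theta_i\le m$. By the choice of $j$, we have $\alpha_i^C\le\mu(D_{i+1}\setminus D_i)+1/n$. The sets $D_{i+1}\setminus D_i$ are pairwise disjoint and $\mu\le p+q$. Hence
$$\sum_{i=1}^r\alpha_i^C\le3. \tag{6}$$

One child is obtained by discarding $V$. Its ratio is 0. It serves the triples with $h(z_i)>\theta_i$ for all $i$, since these have no low point in $V$.

For any other triple, let $i$ be the first index with $h(z_i)\le\theta_i$. The points $z_1,\dots,z_{i-1}$ induce a connected graph, and $h$ exceeds $w/2+1$ at each of them. By (d), they all lie on the same side. We therefore form just two children for each $i$.

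The first serves the case $z_1,\dots,z_{i-1}\in B$. Discard $X\setminus N(z_i,\theta_i)$, which is justified by (a). Then accept $D_i$ for $A$, which is justified by (b) applied to $z_1,\dots,z_{i-1}$. The ratio is
$$p(N(z_i,\theta_i)\setminus D_i)\;q(N(z_i,\theta_i)).$$
This is at most $\mu(N(z_i,\theta_i)\setminus D_i)$, and it is less than $\frac12$ by (5). So it is at most $\alpha_i$. The second child is symmetric. By (6), the sum in (4) is at most $2\sum_i\alpha_i^C/8\le\frac34$.

It remains to count the states. Since $|P|+|Q|$ decreases from parent to child, the search tree has depth at most $2n$. By (4), the sum of $(|P||Q|)^c$ over the states of any one depth is at most $n^{2c}$. Each nonterminal state contributes at least 1 to this sum. Thus there are at most $2n^{2c+1}$ nonterminal states, and $O(n^{2c+2})=O(n^{2C+8})$ states in all. The children of a state depend only on the state and on $L$, and are computed in polynomial time. ∎

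Repeating the separation improves a lower estimate of $h$ on one whole side.

**COROLLARY 1.** *From $L$ and $f\in\mathbb Z^X$ one can construct, in time $n^{O(C)}$, a list of integer vectors with the following property. If $(h,A,B)$ is admissible for $L$ and $f\prec h\prec f+w\mathbf 1$, then some vector $F$ of the list satisfies $F\prec h$ and*
$$h\le F+s\ \text{ on } A\qquad\text{or}\qquad h\le F+s\ \text{ on }B.$$

*Proof.* Start from the list $\{f\}$ and perform $2\gamma-1$ rounds. In each round, treat every current vector $g$ as follows. Apply Proposition 1 to the matrix $L_g(x,y)=L(x,y)-g(x)-g(y)$. Replace $g$ by the vectors $g+\mathbf 1_{X\setminus W}$, $W\in\mathscr W$, where $\mathbf 1_Y$ is the indicator of $Y$. As $\gamma$ is constant, the total time is $n^{O(C)}$.

The triple $(h-g,A,B)$ is admissible for $L_g$. In each round, follow the set $W$ that Proposition 1 provides for this triple. Only points with $h-g\ge1$ are raised, so the relation $g\prec h$ is preserved. Moreover, on one of the two sides, all points with $h-g>s$ are raised.

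Some side, say $A$, has the latter property in at least $\gamma$ rounds. Let $F$ be the final vector, and suppose that $h(x)-F(x)>s$ for some $x\in A$. Then $h(x)-g(x)>s$ in every round, so $x$ was raised at least $\gamma$ times. This gives $h(x)-F(x)\le w-\gamma=s$, a contradiction. ∎

## 3. TREES AND ULTRAMETRICS

We first recall how a subdominant produces a tree with prescribed distances to a root. Let $U$ be a dissimilarity and let $f\in\mathbb R^X$. For distinct $x,y$ define
$$G_f(x,y)=\max\Big\{0,\ \max_{x=x_0,\dots,x_r=y}\ \min_{0\le i<r}\big[f(x_i)+f(x_{i+1})-U(x_i,x_{i+1})\big]\Big\},$$
where the inner maximum is over paths in the complete graph on $X$. Put
$$t_f(x,y)=f(x)+f(y)-G_f(x,y),\qquad t_f(x,x)=0.$$
The function $-G_f$ is the ultrametric subdominant, in the sense of Chepoi and Fichet (2000), of $\min\{0,\,U(x,y)-f(x)-f(y)\}$. It is computed from a minimum spanning tree in time $O(n^2)$ (Gower and Ross, 1969).

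If $p$ is a node of a tree realizing a tree metric $t$, we write $h_p(x)$ for the distance from $p$ to $x$. The quantity
$$\Gamma_p(x,y)=h_p(x)+h_p(y)-t(x,y)$$
is twice the length of the common part of the paths from $p$ to $x$ and to $y$. Therefore
$$\Gamma_p(x,y)\ge0,\qquad \Gamma_p(x,y)\ge\min\{\Gamma_p(x,z),\Gamma_p(z,y)\}. \tag{7}$$

The next lemma is the usual argument with the transform of Farris, Kluge, and Eckardt (1970), for a root which need not belong to $X$.

**LEMMA 2.** (i) *If $f\ge0$ and $f(y)-f(x)\le U(x,y)$ for all $x,y$, then $t_f$ is a tree metric and $t_f\prec U$.*

(ii) *If $t\prec U$ is a tree metric and $f\prec h_p$ for a node $p$ of its tree, then $G_f(x,y)\le\Gamma_p(x,y)$ for all distinct $x,y$.*

*Proof.* (i) The path consisting of one edge shows that $t_f\prec U$. The first edge of any path from $x$ has value $f(x)+f(x_1)-U(x,x_1)\le2f(x)$. Hence $0\le G_f(x,y)\le2\min\{f(x),f(y)\}$. Concatenation of paths gives $G_f(x,y)\ge\min\{G_f(x,z),G_f(z,y)\}$ for distinct $x,y,z$.

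Take a segment $[0,f(x)]$ for each $x$, and identify the segments of $x$ and $y$ along $[0,G_f(x,y)/2]$. The preceding inequalities make these identifications consistent. The result is a tree in which the far ends of the segments realize $t_f$.

(ii) Each term $f(x_i)+f(x_{i+1})-U(x_i,x_{i+1})$ is at most $\Gamma_p(x_i,x_{i+1})$. Apply (7) along the path. ∎

For the rest of this section, $L$ and $U$ are symmetric integer matrices with zero diagonal, and $U\ge0$. A tree metric $t$ is *feasible* if $L\prec t\prec U$. Approximate distances to a root suffice to find an almost feasible tree metric.

**PROPOSITION 2.** *Given $f_0\in\mathbb Z^X$ and an integer $S\ge1$, in time polynomial in $n$ and $S$ one can either report failure or return a tree metric $t'$ with*
$$L(x,y)-S\le t'(x,y)\le U(x,y)\qquad\text{for all }x\ne y.$$
*Failure does not occur if $f_0\prec h_p\prec f_0+S\mathbf 1$ for some node $p$ of a tree realizing a feasible metric.*

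*Proof.* Start with $f=\max\{f_0,0\}$. As long as there are distinct $x,y$ with
$$f(x)<f(y)-U(x,y)\qquad\text{or}\qquad f(x)<L(x,y)+G_f(x,y)-f_0(y)-S, \tag{8}$$
increase $f(x)$ by 1 and recompute $G_f$. Report failure as soon as some $f(x)$ exceeds $f_0(x)+S$. There are at most $nS+1$ increments.

Suppose that the procedure stops without failure. By Lemma 2(i), $t_f$ is a tree metric below $U$. Since the second inequality of (8) is false and $f\succ f_0$,
$$t_f(x,y)\ge L(x,y)-S+f(y)-f_0(y)\ge L(x,y)-S.$$
We return $t'=t_f$.

Now let $t$ be feasible and $f_0\prec h_p\prec f_0+S\mathbf 1$. We show that $f\prec h_p$ throughout, which excludes failure. This holds initially. While it holds, the triangle inequality gives
$$h_p(x)\ge h_p(y)-t(x,y)\ge f(y)-U(x,y),$$
and Lemma 2(ii) gives
$$h_p(x)=t(x,y)+\Gamma_p(x,y)-h_p(y)\ge L(x,y)+G_f(x,y)-f_0(y)-S.$$
Both right-hand sides in (8) are integers not exceeding $h_p(x)$. So every increment preserves $f\prec h_p$. ∎

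Suppose that all entries of $U-L$ are less than $w$. Taking for $p$ an object $a$ and $f_0=L(a,\cdot)$ allows $S=w$. We now reduce this to $s+2=w-\gamma+2$. Corollary 1 improves the estimate on one side of a node only, so we shall look for an edge at which two such estimates complement each other.

**PROPOSITION 3.** *From $L$ one can construct, in time $n^{O(C)}$, a list $\mathscr H$ of integer vectors with the following property. If $U(x,y)-L(x,y)\le w-1$ for all $x,y$ and $t$ is feasible, then there are a tree realizing $t$, a node $q$ of this tree, and $f\in\mathscr H$ such that*
$$f\prec h_q\prec f+(s+2)\mathbf 1.$$

*Proof.* Using edges of length zero if necessary, realize $t$ by a tree whose leaves are exactly the objects and whose other nodes have degree 3. Call these nodes *original*. Subdivide each edge of length at most $w$ into $w$ equal parts. Every edge now has length at most 1 or greater than $w$.

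For a node $p$ and an edge $e$ at $p$, let $B(p,e)$ be the set of leaves reached from $p$ through $e$, and let $A(p,e)=X\setminus B(p,e)$. Both sets are nonempty. We have $h_p(x)+h_p(y)\ge t(x,y)$ for all $x,y$, with equality when $x,y$ are on different sides. Hence $(h_p,A(p,e),B(p,e))$ is admissible for $L$.

*Initial estimates.* Let $\mathscr F_0$ consist of the vectors
$$y\mapsto\max\{L(a,y)-\alpha,\ L(b,y)-\beta\}, \tag{9}$$
where $a,b\in X$ and $\alpha,\beta$ are integers such that, for some $x\in X$,
$$\big|\alpha-\tfrac12(L(a,b)+L(a,x)-L(b,x))\big|\le2w+1,\qquad 0\le\alpha+\beta-L(a,b)\le w+1. \tag{10}$$
There are $O(n^3w^2)$ of them. We claim that for every $(p,e)$ some $f\in\mathscr F_0$ satisfies $f\prec h_p\prec f+w\mathbf 1$.

Choose $a\in A(p,e)$ and $b\in B(p,e)$, and put $\alpha=\lceil h_p(a)\rceil$ and $\beta=\lceil h_p(b)\rceil$. By (2), the vector (9) is below $h_p$. For $y\in B(p,e)$,
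$$h_p(y)=t(a,y)-h_p(a)\le L(a,y)-\alpha+w,$$
and for $y\in A(p,e)$ the same holds with $b$ and $\beta$.

The second condition in (10) follows from $h_p(a)+h_p(b)=t(a,b)$. For the first, note that the path from $a$ to $b$ contains $p$, and also an original node within distance $w$ of $p$. This node is the median of $a,b,x$ for some $x\in X$, possibly $x=a$ or $x=b$. Its distance from $a$ is $\frac12(t(a,b)+t(a,x)-t(b,x))$, which changes by at most $w$ when $t$ is replaced by $L$. This proves the claim.

Apply Corollary 1 to every member of $\mathscr F_0$. Let $\mathscr F$ be the union of the resulting lists together with the zero vector. For every $(p,e)$ there is then $F\in\mathscr F$ with $F\prec h_p$ such that $h_p\le F+s$ holds on $A(p,e)$ or on $B(p,e)$. Call $(p,e)$ *forward* if some such $F$ exists for $A(p,e)$.

*Choice of an edge.* If $p$ is a leaf and $e$ is its edge, then $A(p,e)=\{p\}$, and the zero vector shows that $(p,e)$ is forward. Start from such a pair. From a forward pair $(p,e)$ with $e=pq$, move to a forward pair $(q,e')$ with $e'\ne e$ whenever there is one. This walk never turns back, so it stops at some forward pair $(p,e)$, $e=pq$. Write $A=A(p,e)$ and $B=B(p,e)$. There is $F\in\mathscr F$ with
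$$F\prec h_p,\qquad h_p\le F+s\ \text{ on }A.$$

For each of the at most two other edges $e'$ at $q$, the pair $(q,e')$ is not forward. So some member of $\mathscr F$ lies below $h_q$ and is within $s$ of it on $B(q,e')$. These sets $B(q,e')$ cover $B$, unless $q$ is a leaf, in which case $B=\{q\}$ and the zero vector has the same property on $B$. Thus there is a vector $F'$, the join of two not necessarily distinct members of $\mathscr F$, with
$$F'\prec h_q,\qquad h_q\le F'+s\ \text{ on }B.$$
Let $\lambda$ be the length of $e$. Then $h_q=h_p+\lambda$ on $A$, and $h_q=h_p-\lambda$ on $B$.

*Short edge.* If $\lambda\le1$, the vector
$$f=\max\{F-\mathbf 1,F'\} \tag{11}$$
satisfies $f\prec h_q\prec f+(s+2)\mathbf 1$.

*Long edge.* If $\lambda>w$, the same inequalities hold for
$$f=F+\lfloor\lambda\rfloor\ \text{ on }A,\qquad f=F'\ \text{ on }B. \tag{12}$$
We check that $A$ and $\lfloor\lambda\rfloor$ can be enumerated. Take $a\in A$ and $b\in B$. For $x\in A$ and $y\in B$,
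$$t(a,x)-t(b,x)\le h_p(a)-h_p(b),$$
$$t(a,y)-t(b,y)\ge h_q(a)-h_q(b)=h_p(a)-h_p(b)+2\lambda .$$
Replacing $t$ by $L$ changes each left-hand side by less than $w$. Consequently, for some $z\in X$,
$$A=\{x: L(a,x)-L(b,x)\le L(a,z)-L(b,z)\}. \tag{13}$$
Also, $\lambda=t(a,b)-h_p(a)-h_q(b)$. Hence $\lfloor\lambda\rfloor$ differs by at most $2w$ from the integer $L(a,b)-F(a)-F'(b)$.

Let $\mathscr H$ consist of all vectors (11) and (12) obtained by ranging over $F\in\mathscr F$, the joins $F'$ of two members of $\mathscr F$, the triples $a,b,z$ in (13), and these $4w+1$ values of $\lfloor\lambda\rfloor$. Its size is $O(|\mathscr F|^3n^3w)=n^{O(C)}$, and it is constructed from $L$ alone. ∎

## 4. APPROXIMATE SOLUTIONS

The input is assumed to be rational. We count arithmetic operations and comparisons; all numbers that occur have polynomial length.

We first need a rough estimate of the optimal error. The following variant of the argument of Agarwala *et al.* (1999) applies whether or not $d$ is a metric.

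**LEMMA 3.** *For every dissimilarity $d$, a tree metric $t_0$ with $\|d-t_0\|\le6\,\varepsilon^*(d)$ can be found in time $O(n^2)$.*

*Proof.* Let $t$ be optimal and write $\varepsilon^*=\varepsilon^*(d)$. Fix $a\in X$, and put $f=d(a,\cdot)$ and
$$\nu=\max_{x,y\in X}\,[f(y)-f(x)-d(x,y)].$$
Taking $x=y$ gives $\nu\ge0$, and the triangle inequality for $t$ gives $\nu\le3\varepsilon^*$. Let $U=d+\nu$ off the diagonal. By Lemma 2(i), $t_0=t_f$ is a tree metric with $t_0\le d+3\varepsilon^*$.

Since $|f-h_a|\le\varepsilon^*$, we have $f(x)+f(y)-U(x,y)\le\Gamma_a(x,y)+3\varepsilon^*$ for distinct $x,y$. By (7), $G_f\le\Gamma_a+3\varepsilon^*$. Hence $t_0\ge t-5\varepsilon^*\ge d-6\varepsilon^*$. ∎

**THEOREM.** *There is a deterministic algorithm which, given a dissimilarity $d$ on $n\ge2$ points and an integer $1\le k\le n$, returns a tree metric $\hat d$ with*
$$\|d-\hat d\|\le\Big(2-\frac1{5k}\Big)\,\varepsilon^*(d)$$
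*in time $n^{O((\log n)^{1/k})}$. The constant in the exponent is absolute.*

*Proof.* Write $\varepsilon^*=\varepsilon^*(d)$. Compute $t_0$ by Lemma 3 and put $\varepsilon_0=\|d-t_0\|$. If $\varepsilon_0=0$, return $t_0$. Otherwise try each of the values
$$\varepsilon=\frac{\varepsilon_0}6\Big(1+\frac i{100k}\Big),\qquad i=0,1,\dots,500k.$$
Since $\varepsilon_0/6\le\varepsilon^*\le\varepsilon_0$, one of them satisfies
$$\varepsilon^*\le\varepsilon\le\Big(1+\frac1{100k}\Big)\varepsilon^*. \tag{14}$$

Take $\gamma=60$, so that $w=240k+2$ and $S:=s+2=240k-56$. For each trial value, change the unit of length so that $\varepsilon=120k$. Off the diagonal, put
$$L=\lfloor d-\varepsilon\rfloor,\qquad U=\lceil d+\varepsilon\rceil .$$
The entries of $U-L$ are integers less than $2\varepsilon+2=w$, so they are at most $w-1$.

Construct the list $\mathscr H$ of Proposition 3, and run Proposition 2 on each $f_0\in\mathscr H$ with this value of $S$. Whenever a tree metric $t'$ is returned, add $S/2$ to all its off-diagonal entries. The result is again a tree metric, obtained by attaching each object by a new pendant edge of length $S/4$. Among $t_0$ and all these candidates, expressed in the original unit, return one nearest to $d$. The total time is $n^{O(C)}$, and $C\le2(\log n)^{1/k}$.

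Consider a trial value satisfying (14). An optimal tree metric is then feasible. By Propositions 3 and 2, at least one run succeeds. Off the diagonal, its output satisfies
$$d-\varepsilon-1-S\le t'\le d+\varepsilon+1.$$
After the translation by $S/2$, the error is at most
$$\varepsilon+1+\frac S2=240k-27=\Big(2-\frac9{40k}\Big)\varepsilon .$$
By (14), this is at most
$$\Big(2-\frac9{40k}+\frac1{50k}\Big)\varepsilon^*\le\Big(2-\frac1{5k}\Big)\varepsilon^*. \qquad ∎$$

**COROLLARY 2.** *For every fixed $\kappa>0$ there is a polynomial algorithm for $l_\infty$-fitting by tree metrics with factor $2-\kappa/\log\log n$ for all sufficiently large $n$. There is also a polynomial algorithm whose factor is less than 2 for every $n$.*

*Proof.* For large $n$, take $k=\lfloor\log\log n/(5\kappa)\rfloor$. Then $1/(5k)\ge\kappa/\log\log n$. Also $k\ge\log\log n/(10\kappa)$, so $(\log n)^{1/k}\le2^{10\kappa}$. For the second assertion take $k=\max\{1,\lceil\log\log n\rceil\}$, for which $(\log n)^{1/k}\le2$. ∎

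Taking $k=\lceil1/\delta\rceil$ gives the following (for $n<k$, use $k=n$, whose factor is smaller).

**COROLLARY 3.** *For every fixed $\delta>0$, some constant factor less than 2 is attained in time $n^{O((\log n)^\delta)}$. In particular, the factor $19/10$ is attained in time $n^{O(\sqrt{\log n})}$.*

The method also covers the simultaneous approximation of several inputs, which is problem $(P_2)$ of Chepoi and Fichet (2000) for the set of all tree metrics.

**COROLLARY 4.** *Given dissimilarities $d_1,\dots,d_r$ on $X$, the problem of minimizing $\max_i\|d_i-t\|$ over tree metrics $t$ can be approximated within the factor of the Theorem, in the same time plus $O(rn^2)$.*

*Proof.* Let $d'$ and $d''$ be the meet and the join of the $d_i$, and let $\varepsilon^*$ be the optimal error. A tree metric $t$ has error at most $\varepsilon$ if and only if $d''-\varepsilon\le t\le d'+\varepsilon$. In particular, $\|d''-d'\|\le2\varepsilon^*$. So Lemma 3, applied to $d'$, gives a tree metric whose error $\varepsilon_0$ is at most $8\varepsilon^*$.

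Repeat the proof of the Theorem with the trial values $\frac18\varepsilon_0(1+i/(100k))$, $0\le i\le700k$, and with $L=\lfloor d''-\varepsilon\rfloor$ and $U=\lceil d'+\varepsilon\rceil$. The entries of $U-L$ are still at most $w-1$, and the error estimate is unchanged. ∎

The exponents in these bounds are large, and we have not tried to reduce them. The only superpolynomial step for fixed $k$ is Proposition 1, together with the lists derived from it. Whether a constant factor less than 2 can be achieved in polynomial time remains open.
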